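\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Lg}{\mathcal L}

\title{Equilibrium Selection in Linear Quadratic Games with Quantile-Dependent Cost Coefficients and Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers $n$ agents with scalar linear dynamics, independent multiplicative noises of intensity $\sigma$, and quadratic costs. The state cost coefficients are bounded nonnegative functions of an empirical quantile, Lipschitz on a logarithmic scale. The limiting mean field game can have several equilibria. The closed-loop Nash equilibrium, which is unique among strategies with bounded gains, is shown to converge to one of them as $n\to\infty$. This holds on every time horizon and for all but countably many dilations of any initial distribution, with no monotonicity, submodularity or potential structure. The limit is identified through the entropy solution of the master equation for the Riccati gain $U$, written as a balance law for $e^{-U/\sigma^2}$ rather than for $U$. An example with an explicit selection threshold shows that the two formulations select different equilibria.
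\end{abstract}

\section{Introduction}

Mean field game (MFG) theory \cite{HMC,LL} replaces a game among many agents by a limit problem. When this problem has several equilibria, it makes a prediction only if one knows which of them the finite population approaches. Convergence of closed-loop Nash equilibria is known when the master equation has a smooth solution \cite{CDLL}, which forces uniqueness. In general their limit points are weak MFG equilibria \cite{Lacker}, but this does not say which ones occur.

In one family of linear quadratic MFGs, the population acts on each agent through a coefficient of the cost \cite{KSM}. Gao and Malham\'e \cite{GM} let this coefficient depend on a quantile of the state distribution (see \cite{FMC} for earlier quantile couplings). They derive a Riccati equation coupled to a variance equation, and prove existence and uniqueness on short horizons.

In this work we determine the large population limit of the exact closed-loop Nash equilibrium for games of this type, on an arbitrary horizon. The model differs from that of \cite{GM} in the following respects. The noise is proportional to the state, the state is regulated to a fixed reference rather than to the population average, and the quantile is computed from all agents. The coefficients are arbitrary bounded nonnegative functions of the quantile, Lipschitz on a logarithmic scale, and a terminal cost is allowed.

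The MFG equilibria are then the characteristics of a first order equation for the Riccati gain $U$, and several equilibria coexist where characteristics cross. Theorem~\ref{thm:main} states that, for all but countably many dilations of any initial distribution, the Nash equilibria converge to a single MFG equilibrium. It is given by the entropy solution in which the conserved quantity is $e^{-U/\sigma^2}$. The exponential comes from the small effort that each agent makes to move the population towards a cheaper equilibrium. This effort vanishes along the limit trajectory, but it changes the position of the shocks.

The closest works are the following selection results. For closed-loop equilibria, Cecchin, Dai Pra, Fischer and Pelino \cite{CDFP} and Bayraktar and Zhang \cite{BZ} treat symmetric two-state models, where symmetry fixes the position of the shock. For diffusions, Delarue and Foguen Tchuendom \cite{DF} treat a linear quadratic example, Cecchin and Dianetti \cite{CD} treat linear quadratic potential games, and Daudin, Jackson and Seeger \cite{DJS} treat submodular potential games. These three papers concern open-loop equilibria, and the closed-loop case is raised in \cite[Remark 1.1]{DJS}. In all these works the limit is described by the usual entropy solution or by the minimizers of a potential; see also \cite{GrM} on conservation laws in MFG theory. To our knowledge, Theorem~\ref{thm:main} is the first identification of the closed-loop limit for a class of non-potential diffusion games with multiple equilibria and arbitrary horizon.

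Several ideas in the proof have precedents. Lemma~\ref{lem:energy} is a form of the principle that few agents can be pivotal under independent noise \cite{FLP,AS}. Lemma~\ref{lem:replace} plays the role of the superexponential replacement estimates of hydrodynamic limits \cite{KOV}, and it uses an entropy bound of the kind found in \cite{XR}. The dependence of the shocks of a nonconservative equation on its regularization is classical \cite{DLM}.

Section~\ref{sec:problem} defines the game and Section~\ref{sec:mfg} states the selection theorem. Section~\ref{sec:special} computes an example. The proof occupies Sections~\ref{sec:exist}--\ref{sec:conv}. Open questions are listed in Section~\ref{sec:conclusion}, and two auxiliary lemmas are proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

Fix $T>0$, $a\in\R$, $\sigma>0$ and $\alpha\in(0,1)$. For a probability measure $m$ on $\R$, write $\Q_m=\inf\{x: m((-\infty,x])\ge\alpha\}$ for its $\alpha$-quantile. Agent $i\in\{1,\dots,n\}$ has a deterministic initial state $x_i(0)\ne0$, the dynamics
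\begin{equation}\label{eq:dyn}
dx_i=(ax_i+u_i)\,dt+\sigma x_i\,dw_i,
\end{equation}
and the cost
\begin{equation}\label{eq:cost}
J_i=\E\Big[\int_0^T\big(q(t,\Q_{m^n_t})\,x_i^2+u_i^2\big)dt+g(\Q_{m^n_T})\,x_i(T)^2\Big].
\end{equation}
Here the $w_i$ are independent Brownian motions and $m^n_t=\frac1n\sum_j\delta_{x_j(t)}$. A control coefficient $b\neq0$ and a control weight $r>0$ are reduced to this form by multiplying the cost by $b^2/r$. The following assumption is in force throughout.

\medskip\noindent
\textbf{(A)} The functions $q:[0,T]\times\R\to[0,\infty)$ and $g:\R\to[0,\infty)$ are bounded and continuous, and for some $L$ and all $t,v,z$,
\[
|q(t,e^zv)-q(t,v)|\le L|z|,\qquad |g(e^zv)-g(v)|\le L|z|.
\]

A \emph{closed-loop strategy} is a control $u_i=-\kappa_ix_i$ whose gain $\kappa_i$ is a bounded progressively measurable functional of the paths of all the states. The bound is arbitrary and may depend on $n$ and on the strategy. Equation \eqref{eq:dyn} is solved in the weak sense by Girsanov's theorem. A profile of strategies is a \emph{Nash equilibrium} if no agent can lower its cost by changing only its own strategy.

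The states never vanish or change sign. We regard their signs as fixed and set
\[
y_i=\log|x_i|-(a-\sigma^2/2)t,\qquad\text{so that}\qquad dy_i=-\kappa_i\,dt+\sigma\,dw_i .
\]
Let $m^n(t,y)$ be the empirical distribution of the states that correspond to $y\in\R^n$ at time $t$. Put
\[
q^n(t,y)=q(t,\Q_{m^n(t,y)}),\qquad g^n(y)=g(\Q_{m^n(T,y)}).
\]
We also use
\[
c=2a+\sigma^2,\quad f(p)=cp-p^2,\quad M=e^{|c|T}(\|g\|_\infty+T\|q\|_\infty),\quad L_1=e^{|c|T}(1+T)L .
\]
The norms $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ on $\R^n$ are not normalized, and $\one=(1,\dots,1)$. Convergence of measures is weak convergence. Constants $C$ depend only on $a,\sigma,T,L,\|q\|_\infty$ and $\|g\|_\infty$. Constants $C_n$ may also depend on $n$.

\begin{remark}
Suppose that the initial empirical quantile is negative, so that it stays negative. Then the coefficient $q_0(1+e^{\rho(t)+v})$ of \cite{GM}, with a continuous reference trajectory $\rho$, is covered. Indeed $e^v$ can be replaced by $e^{\min(v,0)}$ without changing the game.
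\end{remark}

\section{Mean Field Game Solutions and the Selection Rule}\label{sec:mfg}

Let $\mu_0$ be any probability measure on $\R$, and let $\mu_t$ be the law of the uncontrolled state started from $\mu_0$. Let $\mu^z_t$ be the image of $\mu_t$ under the dilation $x\mapsto e^zx$, and define
\[
\hat q(t,z)=q(t,e^z\Q_{\mu_t}),\qquad \hat g(z)=g(e^z\Q_{\mu_T}).
\]

Against a deterministic flow $(m_t)$, the best response is $u=-\pi_tx$, where $-\dot\pi_t=f(\pi_t)+q(t,\Q_{m_t})$ and $\pi_T=g(\Q_{m_T})$. Its cost is $\pi_0x(0)^2$. This control multiplies the uncontrolled state by $\exp(-\int_0^t\pi_s\,ds)$. Imposing consistency gives the following description.

\begin{lemma}[MFG Solutions]
The deterministic MFG equilibria with initial distribution $\mu_0^{z_0}$ are the flows $(\mu_t^{z_t})$, where
\begin{equation}\label{eq:ode}
\dot z_t=-\pi_t,\qquad -\dot\pi_t=f(\pi_t)+\hat q(t,z_t),
\end{equation}
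the path $z$ starts from $z_0$, and $\pi_T=\hat g(z_T)$.
\end{lemma}

These curves are the characteristics of the master equation
\begin{equation}\label{eq:master}
\partial_tU-U\partial_zU+f(U)+\hat q=0,\qquad U(T,\cdot)=\hat g.
\end{equation}
Once they cross, the meaning of \eqref{eq:master} depends on the choice of a conserved quantity. With $V=e^{-U/\sigma^2}$ the equation reads
\begin{equation}\label{eq:balance}
\partial_tV+\partial_zF(V)+S(V,\hat q)=0,\qquad V(T,\cdot)=e^{-\hat g/\sigma^2},
\end{equation}
where
\[
F(V)=\sigma^2(V\log V-V),\qquad S(V,q)=-\sigma^{-2}V\big(f(-\sigma^2\log V)+q\big).
\]

Let $V^n$ solve \eqref{eq:balance} with the term $\frac{\sigma^2}{2n}\partial_{zz}V$ added on the left. By the maximum principle, $e^{-M/\sigma^2}\le V^n\le1$. We use Kruzhkov's theorem \cite{Kr}, in reversed time, in the following form: \emph{$V^n$ converges in $C([0,T];L^1_{\rm loc}(\R))$ to the unique entropy solution $V$ of \eqref{eq:balance}, and entropy solutions obey the comparison principle.} The original statement has a smooth source. Its local $L^1$ stability estimate is uniform in the viscosity, and extends it to our source by mollification of $\hat q$.

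From now on,
\[
U:=-\sigma^2\log V .
\]
Proposition~\ref{prop:point} shows that $U(t,z)-L_1z$ is nonincreasing in $z$. Hence the one-sided limits satisfy $U(t,z+)\le U(t,z-)$, and the set $\mathcal D$ of jump points of $U(0,\cdot)$ is at most countable.

\begin{theorem}[Selection]\label{thm:main}
Assume (A), and let $T>0$ and $\mu_0$ be arbitrary. For every $n$, the game \eqref{eq:dyn}--\eqref{eq:cost} has a Nash equilibrium $(\kappa^n_i)$ in closed-loop strategies with bounded gains, unique up to null sets.

Let $z_0\notin\mathcal D$ and suppose that $m^n_0\to\mu_0^{z_0}$. Then the solution $(z,\pi)$ of \eqref{eq:ode} with initial value $(z_0,U(0,z_0))$ exists on $[0,T]$ and is an MFG equilibrium. As $n\to\infty$, the Nash equilibria satisfy:
\begin{enumerate}
\item[(i)] $\frac1n\sum_i\big|J_i/x_i(0)^2-\pi_0\big|^2\to0$;
\item[(ii)] $\E\int_0^T\frac1n\sum_i|\kappa^n_i(t)-\pi_t|^2dt\to0$;
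\item[(iii)] for each $t\in(0,T]$, $m^n_t\to\mu_t^{z_t}$ and $\Q_{m^n_t}\to e^{z_t}\Q_{\mu_t}$ in probability.
\end{enumerate}
\end{theorem}

The Rankine--Hugoniot condition for \eqref{eq:balance} says that a shock $z=s(t)$ between gains $p_+<p_-$ moves with
\begin{equation}\label{eq:RH}
-\dot s=\frac{\int_{p_+}^{p_-}p\,e^{-p/\sigma^2}dp}{\int_{p_+}^{p_-}e^{-p/\sigma^2}dp}.
\end{equation}
Let $U^\circ$ be the \emph{usual} entropy solution of \eqref{eq:master}, with unknown $U$ and flux $-U^2/2$. Its shocks satisfy $-\dot s=(p_++p_-)/2$. The weight in \eqref{eq:RH} always favours the cheaper equilibrium.

\begin{corollary}[Comparison]
Under (A), $U\le U^\circ$ almost everywhere at each time.
\end{corollary}

\begin{proof}
The function $U^n=-\sigma^2\log V^n$ satisfies
\[
\partial_tU^n+\tfrac{\sigma^2}{2n}\partial_{zz}U^n-U^n\partial_zU^n+f(U^n)+\hat q=\tfrac1{2n}(\partial_zU^n)^2\ge0 .
\]
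By the maximum principle it lies below the solution of the same equation with zero right-hand side. The latter converges to $U^\circ$.
\end{proof}

\section{Special Case with a Threshold Terminal Cost}\label{sec:special}

Let $q=0$ and $|\Q_{\mu_T}|=1$, and fix $G,\delta>0$. Suppose that $g$ satisfies (A), that $0\le g\le G$, that $g(v)=G$ for $|v|\le e^{-\delta}$, and that $g(v)=0$ for $|v|\ge e^{\delta}$. A deviation is thus penalized when the quantile is close to the reference. Let
\[
-\dot p_t=f(p_t),\qquad p_T=G,\qquad \ell=\int_0^Tp_t\,dt .
\]
For $\delta\le z_0\le\ell-\delta$, both $\pi=0$ and $\pi=p$ are MFG equilibria.

\begin{corollary}[Selection Threshold]
In this case, set
\[
z^*=\int_0^T\Big(\sigma^2-\frac{p_t}{e^{p_t/\sigma^2}-1}\Big)dt .
\]
Then $0<z^*<\min\{\ell/2,\sigma^2T\}$. If $m^n_0\to\mu_0^{z_0}$, the Nash equilibria converge, in the sense of Theorem~\ref{thm:main}, to $\pi=p$ when $z_0<z^*-\delta$ and to $\pi=0$ when $z_0>z^*+\delta$.
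\end{corollary}

\begin{proof}
The integrand is the right-hand side of \eqref{eq:RH} with $p_+=0$ and $p_-=p_t$. It is the mean of a decreasing density on $[0,p_t]$, so it lies in $(0,p_t/2)$. It is also less than $\sigma^2$.

For the terminal datum $G\,1_{\{z<0\}}$, the entropy solution equals $p_t$ for $z<s(t)$ and $0$ for $z>s(t)$, where $s$ solves \eqref{eq:RH} with $s(T)=0$. This shock is admissible because $V$ jumps upwards and the flux $-F$ of the time-reversed equation is concave. Moreover $s(0)=z^*$. By comparison, $U$ lies between the translates of this solution by $\pm\delta$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $U^\circ$ the same argument gives the threshold $\ell/2$. The ratio $z^*/\ell$ tends to $1/2$ as $G\to0$ and to $0$ as $G\to\infty$. As an illustration, take $T=1$, $\sigma=1/2$, $a=-1/8$, $G=e^4-1$ and $\delta=1/4$. Then $\ell=4$ and $z^*<1/4$. For $1/2<z_0<7/4$ the usual entropy solution prescribes the gain $p$, whereas the Nash gains converge to $0$.

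\section{Existence and Uniqueness of the Nash Equilibrium}\label{sec:exist}

For $\kappa,Z\in\R^n$ and $P\in\R$, define
\[
H^i(\kappa,P,Z)=-\kappa\cdot Z+2\sigma^2Z_i+(c-2\kappa_i)P+\kappa_i^2+q^n(t,y).
\]
As a function of $\kappa_i$, this is $(\kappa_i-P-Z_i/2)^2$ plus a constant. Value functions of the form $x_i^2P^i(t,y)$ lead to the Nash system
\begin{equation}\label{eq:nash}
\partial_tP^i+\tfrac{\sigma^2}2\Delta P^i+H^i(\kappa,P^i,\nabla P^i)=0,\qquad
\kappa_j=P^j+\tfrac12\partial_jP^j,\qquad P^i(T,\cdot)=g^n .
\end{equation}
We call a function on $[0,T]\times\R^n$ \emph{regular} if it is bounded and continuous, has a bounded spatial gradient, and belongs to $W^{1,2}_{p,\rm loc}((0,T)\times\R^n)$ for all $p<\infty$. It\^o's formula applies to such functions \cite{Krylov}. By Lemma~\ref{lem:solve}, system \eqref{eq:nash} has a regular solution with $0\le P^i\le M$.

\begin{proposition}[Existence and Uniqueness]\label{prop:nash}
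The gains in \eqref{eq:nash} form the only Nash equilibrium, up to null sets, and $J_i=x_i(0)^2P^i(0,y(0))$.
\end{proposition}

\begin{proof}
Let $\kappa'$ be any profile. Under the measure for which $y/\sigma$ is a Brownian motion, let $(P'^i,Z'^i)$ solve the linear backward equation
\[
-dP'^i=H^i(\kappa',P'^i,Z'^i)\,dt-Z'^i\cdot dy,\qquad P'^i_T=g^n(y(T)).
\]
Its coefficients are bounded, so the solution has moments of all orders. Put $\kappa_i^*=P'^i+Z'^i_i/2$. If agent $i$ switches to $\tilde\kappa_i$, It\^o's formula for $x_i^2P'^i$ under the new law gives
\[
J_i(\tilde\kappa_i,\kappa'_{-i})=x_i(0)^2P'^i_0+\tilde\E\int_0^Tx_i^2\big[(\tilde\kappa_i-\kappa_i^*)^2-(\kappa_i'-\kappa_i^*)^2\big]dt .
\]
Hence $\kappa'$ is a Nash equilibrium if and only if $\kappa_i'=\kappa_i^*$ almost everywhere for all $i$. For necessity, add to $\kappa_i'$ the projection of $\kappa_i^*-\kappa_i'$ onto $[-1,1]$. In particular \eqref{eq:nash} gives an equilibrium $\kappa$ with the stated costs.

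Let $\kappa'$ be another equilibrium, and evaluate $P$, $Z=\nabla P$ and $\kappa$ along $y$. Since $\kappa,\kappa',P,Z$ are bounded,
\[
|H^i(\kappa',P'^i,Z'^i)-H^i(\kappa,P^i,Z^i)|\le C_n(|P'-P|+|Z'-Z|).
\]
It\^o's formula for $|P'-P|^2$ and Gronwall's lemma give $P'=P$ and $Z'=Z$. Thus $\kappa'=\kappa$.
\end{proof}

\section{Reduction of the Nash System to One Equation}\label{sec:reduce}

Let $n\ge4$. Let $Y$ be the equilibrium process, $dY=-\kappa(t,Y)dt+\sigma dw$, and let $\E_{t,y}$ denote expectation given $Y_t=y$. Put $\Lg=\partial_t+\frac{\sigma^2}2\Delta-\kappa\cdot\nabla$, and let $\Pi=\Pi^n$ be the regular solution of
\begin{equation}\label{eq:Pi}
\Lg\Pi+f(\Pi)+q^n=0,\qquad \Pi(T,\cdot)=g^n .
\end{equation}
The maximum principle gives $0\le\Pi\le M$. This is the Riccati gain of an outside agent who observes the population but has no influence on it. Define
\[
R^i=P^i-\Pi,\qquad d_i=\tfrac12\partial_iP^i,\qquad e_i=R^i+\tfrac12\partial_iR^i .
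\]
Then
\begin{equation}\label{eq:split}
\kappa=\Pi\one+R+d=\Pi\one+\tfrac12\nabla\Pi+e .
\end{equation}
Subtracting \eqref{eq:Pi} from \eqref{eq:nash} yields
\begin{equation}\label{eq:R}
\Lg R^i+\Lambda_i=0,\qquad R^i(T,\cdot)=0,\qquad \Lambda_i=(c-P^i-\Pi)R^i+4\sigma^2d_i+d_i^2 .
\end{equation}
If $e$ were zero, \eqref{eq:Pi} would be a closed scalar equation. This section shows that $e$ can be removed.

\begin{lemma}[Total Influence]\label{lem:energy}
For all $(t,y)$,
\[
|R(t,y)|^2+\E_{t,y}\int_t^T|d(s,Y_s)|^2ds\le C .
\]
\end{lemma}

\begin{proof}
Both $\Pi$ and $\Lg\Pi$ are bounded by $C$, so It\^o's isometry gives
\begin{equation}\label{eq:gradPi}
\E_{t,y}\int_t^T|\nabla\Pi|^2ds\le C .
\end{equation}
Since $2d_i=\partial_i\Pi+\partial_iR^i$, there is a constant $C_0$, independent of $n$, such that
\[
|\Lambda_i|\le C_0\big(|\nabla R^i|^2+|R^i|+|\nabla R^i|+|\partial_i\Pi|+|\partial_i\Pi|^2\big).
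\]
Let $\psi(r)=\cosh(\lambda r)-1$, with $\lambda$ so large that $\frac{\sigma^2}2\psi''-C_0|\psi'|\ge2$. For $|r|\le M$ we have $r^2\le C\psi(r)$ and $|\psi'(r)|\le C|r|$. Young's inequality then gives
\[
\Lg\psi(R^i)=\tfrac{\sigma^2}2\psi''(R^i)|\nabla R^i|^2-\psi'(R^i)\Lambda_i\ge|\nabla R^i|^2-C\psi(R^i)-C|\partial_i\Pi|^2 .
\]
Apply It\^o's formula to $e^{Cs}\psi(R^i)$, which vanishes at $s=T$. This yields
\[
R^i(t,y)^2+\E_{t,y}\int_t^T|\nabla R^i|^2ds\le C\,\E_{t,y}\int_t^T|\partial_i\Pi|^2ds .
\]
Sum over $i$ and use \eqref{eq:gradPi}.
\end{proof}

Lemma~\ref{lem:energy} makes both $\nabla\Pi$ and $e$ negligible, per agent, along typical paths. Shocks, however, are located by events of probability $e^{-O(n)}$. The next lemma shows that $e$ remains negligible on that scale.

We use Khasminskii's moment bound, which follows from the Markov property. If $\varphi\ge0$ and $\E_{t,y}\int_t^{t_1}\varphi(s,Y_s)ds\le K$ for all $t\in[t_0,t_1]$ and all $y$, then
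\begin{equation}\label{eq:khas}
\E_{t_0,y}\Big(\int_{t_0}^{t_1}\varphi(s,Y_s)ds\Big)^k\le k!\,K^k,\qquad k\ge1.
\end{equation}

\begin{lemma}[Superexponential Estimate]\label{lem:replace}
For all $(t,y)$,
\[
\Pp_{t,y}\Big(\int_t^T|e(s,Y_s)|_1\,ds>n^{7/8}\Big)\le\exp\big(Cn-n^{9/8}/C\big).
\]
\end{lemma}

\begin{proof}
Set $t_1=\min(t+n^{-1},T)$ and $t_2=\min(t+n^{-1/2},T)$, and write $\E=\E_{t,y}$. We first prove
\begin{equation}\label{eq:window}
\E\int_t^{t_1}\sum_i|\partial_iR^i|\,ds\le Cn^{-1/4}.
\end{equation}
The idea is that $Y_{t_2}$ retains little information about the noise on $[t,t_1]$.

\emph{Step 1: duality.} Let $\eta_i(s)\in\{-1,1\}$ be the sign of $\partial_iR^i(s,Y_s)$, with the value $1$ at zero. Put $\xi_i=\int_t^{t_1}\eta_i\,dw_i$. By L\'evy's characterization, $\xi$ is a centred Gaussian vector with covariance $(t_1-t)I$. Hence
\[
\E|\xi|^2\le1,\qquad \E|\xi|_\infty^2\le\Big(\sum_i\E\xi_i^4\Big)^{1/2}\le(3/n)^{1/2}.
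\]
By \eqref{eq:R},
\[
\sigma\int_t^{t_2}\nabla R^i\cdot dw=R^i(t_2,Y_{t_2})-R^i(t,y)+\int_t^{t_2}\Lambda_i\,ds .
\]
Multiply by $\xi_i$, take expectations and sum over $i$:
\begin{equation}\label{eq:dual}
\sigma\,\E\int_t^{t_1}\sum_i|\partial_iR^i|\,ds=\E\big[\xi\cdot R(t_2,Y_{t_2})\big]+\E\Big[\xi\cdot\int_t^{t_2}\Lambda\,ds\Big].
\end{equation}

\emph{Step 2: the source term.} The last term in \eqref{eq:dual} is at most
\[
C\,\E\Big[|\xi|\int_t^{t_2}(|R|+|d|)ds\Big]+\E\Big[|\xi|_\infty\int_t^{t_2}|d|^2ds\Big].
\]
By Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality, the first part is at most $C(t_2-t)^{1/2}\le Cn^{-1/4}$. By \eqref{eq:khas}, $\E(\int_t^{t_2}|d|^2ds)^2\le C$. So the second part is also at most $Cn^{-1/4}$.

\emph{Step 3: the terminal term.} If $t_2=T$, this term is zero. Otherwise let $\tau=t_2-t_1\ge\frac12n^{-1/2}$ and write
\[
Y_{t_2}=y+\sigma\big(w(t_2)-w(t_1)\big)+\int_{t_1}^{t_2}\Big(\frac{Y_{t_1}-y}{\tau}-\kappa\Big)ds .
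\]
Let $\gamma$ be the Gaussian law with mean $y$ and covariance $\sigma^2\tau I$. Let $\mathcal H$ be the relative entropy, with respect to $\gamma$, of the conditional law of $Y_{t_2}$ given the past $\mathcal F_{t_1}$. Girsanov's theorem removes the drift in the last display, and relative entropy decreases under measurable maps. Therefore
\[
\E\mathcal H\le\frac1{2\sigma^2}\E\int_{t_1}^{t_2}\Big|\frac{Y_{t_1}-y}{\tau}-\kappa\Big|^2ds
\le\frac1{\sigma^2}\Big(\frac{\E|Y_{t_1}-y|^2}{\tau}+\E\int_{t_1}^{t_2}|\kappa|^2ds\Big).
\]
Since $|\kappa|^2\le2nM^2+2|d|^2$, Lemma~\ref{lem:energy} gives $\E|Y_{t_1}-y|^2\le C$ and $\E\int_{t_1}^{t_2}|\kappa|^2ds\le C\sqrt n$. Thus $\E\mathcal H\le C\sqrt n$.

The vector $\xi$ is $\mathcal F_{t_1}$-measurable. For $\lambda>0$, the variational formula for relative entropy gives
\[
\lambda\,\E\big[\xi\cdot R(t_2,Y_{t_2})\,\big|\,\mathcal F_{t_1}\big]\le\mathcal H+\log\int e^{\lambda\xi\cdot R(t_2,y')}\gamma(dy').
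\]
Take expectations and use Jensen's inequality. As $\xi$ is Gaussian and $|R|\le C$,
\[
\lambda\,\E\big[\xi\cdot R(t_2,Y_{t_2})\big]\le C\sqrt n+C\lambda^2/n .
\]
The choice $\lambda=n^{3/4}$ completes the proof of \eqref{eq:window}.

\emph{Step 4: exponential moments.} Since $|R|_1\le C\sqrt n$, estimate \eqref{eq:window} gives $\E_{t,y}\int_t^{t_1}|e|_1ds\le K:=Cn^{-1/4}$ for all $(t,y)$. By \eqref{eq:khas},
\[
\E_{t,y}\exp\Big(\frac1{2K}\int_t^{t_1}|e|_1ds\Big)\le2 .
\]
The Markov property on at most $nT+1$ consecutive intervals gives the bound $2^{nT+1}$ for the corresponding moment on $[t,T]$. Chebyshev's inequality finishes the proof.
\end{proof}

We now bracket $\Pi$ between two solutions of the closed equation. Define $q^+(t,\cdot)$ as the convolution of
\[
y\mapsto\sup\{q^n(t,y+h):|h|_1\le n^{7/8}+1\}
\]
with a smooth probability density supported in the unit $\ell^1$ ball. Define $q^-$ with the infimum, and $g^\pm$ in the same way. These functions are smooth in $y$. By Lemma~\ref{lem:quantile}(a), they are $L$-Lipschitz for $|\cdot|_\infty$. Moreover
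\begin{equation}\label{eq:envelope}
q^-(t,y')\le q^n(t,y)\le q^+(t,y'),\quad g^-(y')\le g^n(y)\le g^+(y')\quad\text{if }|y-y'|_1\le n^{7/8}.
\end{equation}
Let $\Pi^\pm$ solve
\begin{equation}\label{eq:closed}
\partial_t\Pi^\pm+\tfrac{\sigma^2}2\Delta\Pi^\pm-\big(\Pi^\pm\one+\tfrac12\nabla\Pi^\pm\big)\cdot\nabla\Pi^\pm+f(\Pi^\pm)+q^\pm=0,\qquad\Pi^\pm(T,\cdot)=g^\pm .
\end{equation}
The Cole--Hopf transform $V^\pm=e^{-\Pi^\pm/\sigma^2}$ turns \eqref{eq:closed} into the viscous balance law
\begin{equation}\label{eq:CH}
\partial_tV^\pm+\tfrac{\sigma^2}2\Delta V^\pm+\one\cdot\nabla F(V^\pm)+S(V^\pm,q^\pm)=0 .
\end{equation}
The maximum principle gives the a priori bounds $0\le\Pi^\pm\le M$. Hence \eqref{eq:CH} has a global classical solution, with bounded spatial derivatives of all orders.

\begin{lemma}[Gradient Bounds]\label{lem:grad}
We have $|\nabla\Pi^\pm|\le C\sqrt n$ and $\one\cdot\nabla\Pi^\pm\le L_1$.
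\end{lemma}

\begin{proof}
In every dimension, the semigroup $\mathcal T_h=\exp(h\frac{\sigma^2}2\Delta)$ satisfies $|\nabla\mathcal T_h\varphi|\le\|\varphi\|_\infty/(\sigma\sqrt h)$ and does not increase Lipschitz constants. Let $K=\sup|\nabla V^\pm|$. Since $|F'(V^\pm)|\le M$, Duhamel's formula for \eqref{eq:CH} on $[t,\min(t+h,T)]$ gives
\[
K\le C+Ch^{-1/2}+C\sqrt h\,(\sqrt nK+1).
\]
Take $h=\varepsilon/n$ with a small constant $\varepsilon$. Then $K\le C\sqrt n$, which proves the first bound.

Next, $p=\one\cdot\nabla\Pi^\pm$ satisfies
\[
\partial_tp+\tfrac{\sigma^2}2\Delta p-(\Pi^\pm\one+\nabla\Pi^\pm)\cdot\nabla p+(c-2\Pi^\pm)p+\one\cdot\nabla q^\pm=p^2\ge0 .
\]
We have $\one\cdot\nabla q^\pm\le L$, $p(T,\cdot)\le L$ and $c-2\Pi^\pm\le|c|$. The maximum principle gives $p\le L_1$.
\end{proof}

\begin{proposition}[Bracketing]\label{prop:bracket}
There is a sequence $\varepsilon_n\to0$ such that
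\[
\Pi^--\varepsilon_n\le\Pi\le\Pi^++\varepsilon_n\qquad\text{on }[0,T]\times\R^n .
\]
\end{proposition}

\begin{proof}
Start $Y$ at $(t,y)$ and put $Y'_s=Y_s+\int_t^se(r,Y_r)dr$. Write
\[
\Pi_s=\Pi(s,Y_s),\quad Z_s=\nabla\Pi(s,Y_s),\quad \Pi'_s=\Pi^+(s,Y'_s),\quad Z'_s=\nabla\Pi^+(s,Y'_s).
\]
By \eqref{eq:split}, $dY'=-(\Pi_s\one+\frac12Z_s)ds+\sigma dw$. By \eqref{eq:Pi} and \eqref{eq:closed}, the difference $D_s=\Pi_s-\Pi'_s$ satisfies
\[
dD=\Big[\lambda D+\tfrac12(Z-Z')\cdot Z'-q^n(s,Y)+q^+(s,Y')\Big]ds+\sigma(Z-Z')\cdot dw,
\]
where $\lambda_s=\one\cdot Z'_s-c+\Pi_s+\Pi'_s$. Let
\[
d\Gamma=-\Gamma\Big(\lambda\,ds+\frac1{2\sigma}Z'\cdot dw\Big),\qquad\Gamma_t=1 .
\]
It\^o's formula for $\Gamma D$ gives
\[
D_t=\E\Big[\Gamma_T\big(g^n(Y_T)-g^+(Y'_T)\big)+\int_t^T\Gamma_s\big(q^n(s,Y_s)-q^+(s,Y'_s)\big)ds\Big].
\]
By Lemma~\ref{lem:grad}, $|\lambda|+|Z'|^2\le Cn$, so $\E\Gamma_s^2\le e^{Cn}$. By \eqref{eq:envelope}, both differences in the expectation are nonpositive outside the event of Lemma~\ref{lem:replace}. They are bounded on that event. The Cauchy--Schwarz inequality yields
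\[
\Pi(t,y)-\Pi^+(t,y)=D_t\le C\exp\big(Cn-n^{9/8}/C\big)\to0 .
\]
The same calculation with $\Pi^-$ gives the lower bound.
\end{proof}

\section{Convergence to the Selected Solution}\label{sec:conv}

\begin{proposition}[Limit of the Gain]\label{prop:point}
Let $t\in[0,T)$. The function $U(t,z)-L_1z$ has a nonincreasing representative. If $m^n(t,y^n)\to\mu_t^z$, then
\[
U(t,z+)\le\liminf_n\Pi^n(t,y^n)\le\limsup_n\Pi^n(t,y^n)\le U(t,z-).
\]
The same holds along any subsequence of population sizes.
\end{proposition}

\begin{proof}
Let $\zeta(y)=z+\frac1n\sum_j(y_j-y^n_j)$ and $W(s,y)=V^n(s,\zeta(y))$. Since $\one\cdot\nabla\zeta=1$ and $|\nabla\zeta|^2=1/n$, the function $W$ solves \eqref{eq:CH} with $q^\pm$ replaced by $\hat q(s,\zeta(y))$. Put
\[
D=|V^\pm-W|,\qquad \Phi=\operatorname{sign}(V^\pm-W)\big(F(V^\pm)-F(W)\big),
\]
so that $|\Phi|\le MD$. Kato's inequality gives, in the sense of distributions,
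\begin{equation}\label{eq:kato}
\partial_sD+\tfrac{\sigma^2}2\Delta D+\one\cdot\nabla\Phi\ge-CD-C\,|q^\pm(s,y)-\hat q(s,\zeta(y))| .
\end{equation}

For $s>t$ and $v\in\R$, let $B^v_s=y^n+v\one+\sigma(w(s)-w(t))$. Let $\rho(s,\cdot)$ be the integral of the density of $B^v_s$ against $e^{-|v|}dv$. Then $\partial_s\rho=\frac{\sigma^2}2\Delta\rho$, and integration by parts in $v$ gives $|\one\cdot\nabla\rho|\le\rho$. The function $\rho$ and its derivatives decay exponentially, so \eqref{eq:kato} can be tested against it. With
\[
I(s)=\int_\R e^{-|v|}\,\E D(s,B^v_s)\,dv,
\]
which is continuous on $[t,T]$, Gronwall's lemma gives
\begin{equation}\label{eq:L1}
I(t)\le CI(T)+C\int_t^T\!\!\int_\R e^{-|v|}\,\E\big|q^\pm(s,B_s^v)-\hat q(s,\zeta(B_s^v))\big|\,dv\,ds .
\end{equation}

For fixed $s>t$ and $v$, we have $\zeta(B^v_s)\to z+v$ in probability. By Lemma~\ref{lem:quantile}(b) and (c),
\[
q^\pm(s,B^v_s)\to\hat q(s,z+v),\qquad g^\pm(B^v_T)\to\hat g(z+v)
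\]
in probability. By dominated convergence, the right-hand side of \eqref{eq:L1} tends to $0$. Since $V^n(t,\cdot)\to V(t,\cdot)$ in $L^1_{\rm loc}$, it follows that
\[
\phi^\pm_n(v):=\Pi^\pm(t,y^n+v\one)\longrightarrow U(t,z+v)\qquad\text{in }L^1_{\rm loc}(dv).
\]

By Lemma~\ref{lem:grad}, $\phi_n^\pm(v)-L_1v$ is nonincreasing. Configurations $y^n$ as in the statement exist for a suitable choice of signs, so the first claim follows. Furthermore, for $\varepsilon>0$,
\[
\phi_n^+(0)\le\frac1\varepsilon\int_{-\varepsilon}^0\phi_n^+\,dv+L_1\varepsilon,\qquad
\phi_n^-(0)\ge\frac1\varepsilon\int_0^\varepsilon\phi_n^-\,dv-L_1\varepsilon .
\]
Let $n\to\infty$ and then $\varepsilon\to0$, and apply Proposition~\ref{prop:bracket}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence and uniqueness are Proposition~\ref{prop:nash}. For $z_0\notin\mathcal D$, Proposition~\ref{prop:point} gives $\Pi^n(0,Y_0)\to U(0,z_0)$. Since $J_i/x_i(0)^2=\Pi^n(0,Y_0)+R^i(0,Y_0)$ and $|R|\le C$, statement (i) follows with $\pi_0=U(0,z_0)$. It remains to study the trajectories.

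\emph{Step 1: limit paths.} For the moment let $z_0$ be arbitrary, with $m^n_0\to\mu_0^{z_0}$, and realize all the games on one probability space. Define the $M$-Lipschitz path
\[
z^n_t=z_0-\int_0^t\Pi^n(s,Y_s)\,ds .
\]
By \eqref{eq:split},
\[
Y_t-z^n_t\one=Y_0-z_0\one+\sigma w(t)-\int_0^t(R+d)\,ds .
\]
By Lemma~\ref{lem:energy}, the expected $\ell^1$ norm of the last integral is at most $C\sqrt n$. Lemma~\ref{lem:quantile} therefore gives, for each $t$,
\begin{equation}\label{eq:shape}
m^n(t,Y_t-z^n_t\one)\to\mu_t\qquad\text{in probability.}
\end{equation}
Every subsequence has a further subsequence along which, almost surely, \eqref{eq:shape} holds for almost every $t$. Fix such an outcome. The paths $z^n$ have uniform limit points by the Arzel\`a--Ascoli theorem. Along a subsequence converging to a path $\zeta$, we have $m^n_t\to\mu_t^{\zeta_t}$ for almost every $t$. Proposition~\ref{prop:point} and Fatou's lemma give
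\begin{equation}\label{eq:incl}
U(t,\zeta_t+)\le-\dot\zeta_t\le U(t,\zeta_t-)\qquad\text{for almost every }t.
\end{equation}
In particular, \eqref{eq:incl} has a Lipschitz solution from every initial point $v$. Choose one and call it $\zeta^v$.

\emph{Step 2: uniqueness in \eqref{eq:incl} for most initial points.} Put $j(t,z)=U(t,z-)-U(t,z+)\ge0$. Let $\zeta^1,\zeta^2$ be two solutions. At almost every time with $\zeta^1_t<\zeta^2_t$, the monotonicity of $U(t,z)-L_1z$ gives
\[
\dot\zeta^2_t-\dot\zeta^1_t\ge U(t,\zeta^1_t+)-U(t,\zeta^2_t-)\ge-L_1(\zeta^2_t-\zeta^1_t)+j(t,z)
\]
for every $z\in(\zeta^1_t,\zeta^2_t)$. Thus solutions from distinct points never meet. If $v_1<v<v_2$ and $\zeta$ is any solution from $v$, then $\zeta^{v_1}<\zeta<\zeta^{v_2}$ and
\begin{equation}\label{eq:gap}
\max\Big\{\sup_t(\zeta^{v_2}_t-\zeta^{v_1}_t),\ \int_0^Tj(t,\zeta_t)\,dt\Big\}\le e^{L_1T}(\zeta^{v_2}_T-\zeta^{v_1}_T).
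\end{equation}
Call $v$ \emph{good} if the increasing function $v\mapsto\zeta_T^v$ is continuous at $v$. All but countably many points are good. By \eqref{eq:gap}, the solution from a good point is unique, and $j(t,\zeta^v_t)=0$ for almost every $t$.

\emph{Step 3: convergence from a good point $z_0\notin\mathcal D$.} Write $z=\zeta^{z_0}$ and $\pi_t=U(t,z_t)$, which is defined for almost every $t$ and equals $-\dot z_t$. By Steps 1 and 2, $z^n\to z$ uniformly in probability. Together with \eqref{eq:shape} and Lemma~\ref{lem:quantile}(b), this gives (iii).

Proposition~\ref{prop:point}, applied along the subsequences of Step 1, shows that $\Pi^n(t,Y_t)\to\pi_t$ in measure for $\Pp\otimes dt$. These functions are bounded, and $\E\int_0^T|R+d|^2dt\le C$. This gives (ii).

By \eqref{eq:Pi},
\[
\E\,\Pi^n(t,Y_t)=\Pi^n(0,Y_0)-\E\int_0^t\big(f(\Pi^n)+q^n\big)(s,Y_s)\,ds .
\]
The right-hand side converges to $U(0,z_0)-\int_0^t(f(\pi_s)+\hat q(s,z_s))ds$. The left-hand side converges to $\pi_t$ in $L^1(dt)$, and to $\hat g(z_T)$ at $t=T$. Hence, after a change of $\pi$ on a null set, $(z,\pi)$ solves \eqref{eq:ode} with $\pi_0=U(0,z_0)$, $\pi_T=\hat g(z_T)$ and $0\le\pi\le M$.

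\emph{Step 4: every $z_0\notin\mathcal D$ is good.} Take good points $v_1<z_0<v_2$ outside $\mathcal D$ that tend to $z_0$. By Step 3, $\zeta^{v_1}$ and $\zeta^{v_2}$ come from solutions of \eqref{eq:ode} whose initial values both tend to $(z_0,U(0,z_0))$. The vector field in \eqref{eq:ode} is Lipschitz in $(z,\pi)\in\R\times[0,M]$. Hence $\zeta^{v_2}_T-\zeta^{v_1}_T\to0$. So $z_0$ is good, and Step 3 applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For scalar linear quadratic games with multiplicative noise and quantile-dependent coefficients satisfying (A), the closed-loop Nash equilibria converge on every horizon, for all but countably many dilations of the initial distribution. Because the population acts through a cost coefficient, all agents share essentially one Riccati gain. Lemma~\ref{lem:replace} closes the equation for this gain, and the Cole--Hopf transform turns it into a balance law whose entropy solution selects the limit.

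The following questions are not settled here: (a) additive noise as in \cite{GM}, where the value function has further coefficients and the closed equation becomes a system; (b) unbounded cost coefficients; (c) the limit at the points of $\mathcal D$, which we expect can be random; and (d) vector states.

\section{Appendix}

\begin{lemma}[Empirical Quantiles]\label{lem:quantile}
\leavevmode
\begin{enumerate}
\item[(a)] The functions $q^n(t,\cdot)$ and $g^n$ are $L$-Lipschitz for $|\cdot|_\infty$.
\item[(b)] If $m^n(t,y^n)\to\mu_t^z$ and $|h^n|_1=o(n)$, then $m^n(t,y^n+h^n)\to\mu_t^z$. If moreover $t>0$, the $\alpha$-quantiles of these measures converge to $e^z\Q_{\mu_t}$.
\item[(c)] If $m^n(t,y^n)\to\mu_t^z$, $s\ge t$ and $v\in\R$, then $m^n\big(s,y^n+v\one+\sigma(w(s)-w(t))\big)\to\mu_s^{z+v}$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The quantile is the $\lceil\alpha n\rceil$-th smallest state, so its sign does not depend on $y$. Up to an additive function of $t$, the logarithm of its modulus is a fixed order statistic of the $y_j$ of the agents with that sign. This is $1$-Lipschitz for $|\cdot|_\infty$, and (A) applies.

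(b) For each $\varepsilon>0$, only $o(n)$ indices have $|h^n_j|>\varepsilon$. The other states are multiplied by factors in $[e^{-\varepsilon},e^\varepsilon]$. By tightness, the weak limit is unchanged. For $t>0$, the measure $\mu_t^z$ has a positive density on each of $(-\infty,0)$ and $(0,\infty)$ that it charges. Hence its distribution function is not equal to $\alpha$ on any interval of positive length. Weak convergence then implies convergence of the $\alpha$-quantiles.

(c) Integrate a bounded continuous function against the random measure. By independence, the variance is $O(1/n)$. The mean is the integral of a fixed bounded continuous function against $m^n(t,y^n)$. It converges to the required limit by the Markov property of the uncontrolled state.
\end{proof}

The last lemma uses the H\"older estimate of Bensoussan and Frehse \cite{BF}, in the following special case of Xing and \v Zitkovi\'c \cite[Theorem 2.5 and Proposition 2.11]{XZ}. Consider a sequence of systems
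\[
\partial_tP^i+\tfrac{\sigma^2}2\Delta P^i+h^i(t,y,P,\nabla P)=0,\qquad i=1,\dots,n,
\]
with continuous nonlinearities $h^i=l\cdot Z^i+k^i$. Assume that $|l|\le C_n(1+|Z|)$ and $|k^i|\le C_n(1+|Z^i|^2)$, uniformly along the sequence. If the systems have uniformly bounded regular solutions with uniformly Lipschitz terminal data, then these solutions are bounded in $C^\beta([0,T]\times\{|y|\le1\})$ for some $\beta\in(0,1)$.

\begin{lemma}[Solvability of the Nash System]\label{lem:solve}
System \eqref{eq:nash} has a regular solution with $0\le P^i\le M$.
\end{lemma}

\begin{proof}
For $k\ge1$, truncate \eqref{eq:nash} as follows. In $H^i$ and $\kappa_j$, replace each undifferentiated $P^j$ by its projection onto $[0,M]$. Then project each $\kappa_j$ onto $[-k,k]$. The nonlinearity is now locally Lipschitz with linear growth in $(P,\nabla P)$. Duhamel's formula and the contraction principle give a regular solution on $[0,T]$.

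Since $\kappa_i^2+q^n\ge0$, the maximum principle gives $P^i\ge0$. Since $\kappa_i$ minimizes $H^i$ over $[-k,k]$, comparison with the choice $\kappa_i=0$ gives $P^i\le M$.

The truncated systems and their spatial translates satisfy the hypotheses above with $l=-\kappa$ and with constants independent of $k$. Hence $P$ is $\beta$-H\"older on $[0,T]\times\R^n$, uniformly in $k$. Let $K=\max_i\sup|\nabla P^i|$. Duhamel's formula on $[t,\min(t+h,T)]$ gives, for $0<h\le1$ and some $C_n\ge1$,
\[
K\le C_n\big(1+h^{(\beta-1)/2}+\sqrt h\,(1+K)^2\big).
\]
With $\sqrt h=1/(2C_n(1+K))$, this becomes $K\le C_n'(1+K)^{1-\beta}+(1+K)/2$. Thus $K$ is bounded independently of $k$. For large $k$ the truncations are inactive, and $P$ solves \eqref{eq:nash}.
\end{proof}

\end{document}
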